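\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Localized bases of low-lying eigenspaces]{Orthonormal bases of low-lying eigenspaces\\ with the decay of the Dirichlet kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the first $n$ Laplace eigenfunctions of a smooth compact connected Riemannian manifold of dimension $m$, with Dirichlet conditions if there is a boundary. We prove that their span has a real orthonormal basis in which \emph{every} function has at most $C/r$ of its $L^2$-mass outside a ball of radius $rn^{-1/m}$, for all $r>0$ and with $C$ independent of $n$. This is the rate of the Dirichlet kernel on the circle, and it cannot be improved on any such manifold. The result follows from a theorem about local self-adjoint operators, including band matrices, on connected sets with regular volume growth. That theorem needs two-sided bounds on the total density of the eigenfunctions and an upper bound on the local density of states at the cutoff. It needs no spectral gap, no periodicity and no topological condition.
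\end{abstract}
\maketitle

\section{Introduction and Main Idea}

\subsection{Introduction}
Let $\phi_1,\dots,\phi_n$ be the first $n$ eigenfunctions of a local operator. They may be spread over the whole domain. How well localized can an orthonormal basis of their span be?

Lu and Steinerberger \cite{LS} discuss localized bases in the appendix of their paper on detecting localized eigenstates. Their model is the circle, where the projection of a Dirac measure is the Dirichlet kernel. For odd $n$, its $n$ equally spaced translates form an orthogonal basis, and each has a fraction $\lesssim 1/r$ of its mass at distance more than $r/n$ from its center. They observe that damping the projection with the heat semigroup improves the decay, but the damped kernels are not orthogonal. The orthogonality on the circle comes from the group structure, and the construction has no evident counterpart on a sphere or a planar domain.

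Much is known when the projection onto the span has a rapidly decaying kernel, as it does in the presence of a spectral gap. This is the theory of Wannier functions. We refer to \cite{NN} for one dimension, to \cite{Pa,MPPT,BTY} for periodic operators and to \cite{LSt,Bols} for non-periodic ones. Without a gap, it is customary to give something up. One can drop orthogonality \cite{ELL}, enlarge the space \cite{CGLM}, or use a redundant frame \cite{NPW,GP}. The closest result we know is due to Marzo and Ortega-Cerd\`a \cite{MO}. On the way to constructing uniformly bounded polynomials on the sphere, they orthogonalize smoothed reproducing kernels. This gives a localized orthonormal system that accounts for a fraction $1-\eps$ of the dimension, with constants depending on $\eps$.

We keep both the exact span and exact orthogonality. We show that the rate of the Dirichlet kernel can then be attained on every compact manifold, by all basis functions at once.

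\subsection{Main idea}
Rescale so that there is about one eigenfunction per unit volume. A smooth spectral cutoff that discards the eigenvalues within $1/R$ of the last one is local at scale $R$, and it discards a fraction of about $1/R$ of the states. This suggests a first goal: an orthonormal basis whose functions have different widths $R=L^k$, where width $R$ occurs with density $\lesssim 1/R$.

We build this basis from small scales to large ones, extracting at each scale as many localized functions as we can from what is left. The difficulty is to leave little enough. Cutting space into cubes of side $LR$ loses the states near the faces, which are a fraction $C/L$ of the remainder. The constant accumulates, and one only reaches density $R^{-1+\eps}$. We therefore show that the states near a face can be divided between the two adjacent cubes. Only those near the skeleton of codimension two are lost, and the fraction drops to $CL^{-4/3}$.

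The resulting basis still contains very wide functions. To remove them, we list the basis along a path so that functions of width $2^\nu$ occupy positions divisible by about $2^\nu$, and we apply the Haar matrix. Each new function has the form
\[
w=\sum_{\nu\ge0}c_\nu u_\nu,\qquad |c_\nu|\le 2^{-\nu/2},
\]
where $u_\nu$ is concentrated within distance $C2^\nu$ of a common point. The mass of $w$ beyond distance $r$ is then $\lesssim1/r$.

Several ingredients have a history. Removing a set of codimension two and then cutting along the spectrum of a unitary is the strategy of Friis and R{\o}rdam \cite{FR} for almost commuting matrices; see \cite{LoS} for the real case and \cite{MPPT} for singularities of codimension two in Bloch frames. Symmetric orthogonalization of smoothed functions is used as in \cite{MO}. The Haar matrix as a means of diluting bad basis vectors goes back to Olevskii \cite{Ol}, and Bourgain \cite{Bo} used a dilution argument for phase space localization.

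\section{Statement of Main Results}

\begin{thm}\label{thm:man}
Let $M$ be a smooth compact connected Riemannian manifold of dimension $m$, possibly with smooth boundary. Let $\phi_1,\phi_2,\dots$ be a real orthonormal basis of eigenfunctions of $-\Delta$, with Dirichlet boundary conditions, ordered by increasing eigenvalue. There is $C=C(M)$ such that, for every $n$, the span of $\phi_1,\dots,\phi_n$ has a real orthonormal basis $w_1,\dots,w_n$ with centers $x_1,\dots,x_n\in M$ satisfying
\[
\int_{\dist(x,x_j)>rn^{-1/m}}|w_j(x)|^2\,dx\le\frac Cr\qquad\text{for all $j$ and all $r>0$.}
\]
On no such $M$ can $C/r$ be replaced by a function $o(1/r)$ independent of $n$, even if the left side is averaged over $j$.
\end{thm}

In particular, the moments $\int (n^{1/m}\dist(x,x_j))^\gamma|w_j|^2$ are bounded uniformly in $j$ and $n$ for every $0<\gamma<1$.

We now describe the general setting. Let $X\subset\R^d$ be compact with diameter $D\ge1$, and let $\mu$ be a finite Borel measure on $X$. Counting measure on a finite set gives the case of matrices. Balls $B(x,r)$ are closed and Euclidean. Let $A$ be a bounded self-adjoint operator on $L^2(\mu)$ with orthonormal eigenvectors $\phi_1,\dots,\phi_n$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, such that $A\le\lambda_n$ on their orthogonal complement. We write $P$ for the projection onto their span. For a coordinate $x_a$ put $\ad_aT=x_aT-Tx_a$, and let $\ad^\beta=\ad_1^{\beta_1}\cdots\ad_d^{\beta_d}$.

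We assume the following for some $K\ge1$, $m\ge1$ and $0<s\le1$.
\begin{enumerate}
\item \emph{The domain is regular and connected.} For $x\in X$ and $1\le r\le D$,
\[
K^{-1}r^m\le\mu(B(x,r))\le Kr^m .
\]
Any two points of $X$ are joined by a chain in $X$ with steps of length at most $K$.
\item \emph{The operator is local.} We have $\|\ad^\beta A\|\le K$ for $1\le|\beta|\le d+3$.
\item \emph{The eigenvectors fill the domain.} For $x\in X$,
\[
\sum_{i\le n}\int_{B(x,K)}|\phi_i|^2\,d\mu\ge K^{-1},\qquad \sum_{i\le n}\int_{B(x,1)}|\phi_i|^2\,d\mu\le K .
\]
\item \emph{States do not accumulate at the cutoff.} For $x\in X$ and $1\le r\le D$,
\[
\sum_{i\le n:\ \lambda_i\le\lambda_n+1/r}\ \int_{B(x,r)}|\phi_i|^2\,d\mu\le Kr^{m-s}.
\]
\end{enumerate}

\begin{thm}\label{thm:gen}
Under Assumptions 1--4, the span of $\phi_1,\dots,\phi_n$ has an orthonormal basis $w_1,\dots,w_n$ with centers $x_j\in X$ such that
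\[
\int_{|x-x_j|>r}|w_j|^2\,d\mu\le Cr^{-s}\qquad\text{for all $j$ and all $r>0$,}
\]
where $C$ depends only on $d,m,K,s$. If $A$ and the $\phi_i$ are real, the $w_j$ can be taken real.
\end{thm}

We add some comments.
\begin{itemize}
\item Assumption 4 with $s=1$ says that the local density of states at the cutoff is bounded, as one expects in a metal. It is only required down to the energy resolution $1/D$. The cutoff may lie inside a multiple eigenvalue.
\item The lower bound in Assumption 3 cannot be dropped. The constant eigenvector of the Laplacian of a long path, with $n=1$, satisfies all the other assumptions.
\item The estimates concern $L^2$-tails. We do not claim pointwise decay at the corresponding rate, and we have not optimized the constants or the cost of the construction.
\end{itemize}

\section{Examples}

\subsection{The Laplacian}
We deduce the upper bound of Theorem~\ref{thm:man} from Theorem~\ref{thm:gen}. Optimality is proved in Appendix~\ref{app}.

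Write $-\Delta\phi_i=\omega_i^2\phi_i$ with $\omega_i\ge0$, and let $\Lambda=\omega_n$. The claim is trivial for bounded $n$, so we assume that $n$ is large. Then $\Lambda\asymp n^{1/m}$ by Weyl's law. We use the spectral cluster estimate
\begin{equation}\label{eq:cluster}
\sum_{\omega\le\omega_i\le\omega+1}|\phi_i(x)|^2\le C(1+\omega)^{m-1},\qquad x\in M,\ \omega\ge0,
\end{equation}
due to H\"ormander \cite{Ho} for closed manifolds and to Sogge \cite{So} for Dirichlet boundary conditions.

Embed $M$ isometrically in some $\R^d$. Intrinsic and Euclidean distances are comparable by compactness. Let $X=\Lambda M$ with its volume measure, and let $A=e^{\Delta_X}$, so that $\lambda_i=e^{-\omega_i^2/\Lambda^2}$. Assumption 1 holds uniformly in $\Lambda$. The Gaussian upper bound for the heat kernel gives $0\le A(x,y)\le Ce^{-c|x-y|^2}$, so Assumption 2 follows from the Schur test.

If $i\le n$ and $\lambda_i\le\lambda_n+1/r$, then $\Lambda(1-e/r)\le\omega_i\le\Lambda$. Passing from $M$ to $X$ divides $|\phi_i|^2$ by $\Lambda^m$. By \eqref{eq:cluster}, these eigenfunctions therefore have total density at most $C(1+\Lambda/r)/\Lambda\le C'/r$ on $X$, for $r\le D$. This is Assumption 4 with $s=1$. The upper bound in Assumption 3 follows in the same way.

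Finally, if $K$ and then $\Lambda$ are large, each $B(x,K)\cap X$ supports a smooth function $f$, vanishing near the boundary, with $\|f\|=1$ and $\|\nabla f\|^2\le1/2$. Since $-\Delta_X\ge1$ on $\ker P$, we have $\|Pf\|^2\ge1/2$. This gives the lower bound in Assumption 3.

\subsection{Band matrices and the landscape function}
Let $A$ be a Hermitian matrix indexed by $X=\{1,\dots,N\}^d$, $N\ge2$, with $A_{xy}=0$ for $|x-y|>b$ and $\|A-\lambda_n\|\le1$. Assumptions 1 and 2 and the upper bound in Assumption 3 hold with constants depending on $b$ and $d$. Assumption 4 can be checked with the landscape function of \cite{LS}, applied to a folded matrix:
\[
f_\alpha(k)=\log\big\|\big(1-\tfrac14(A-\lambda_n)^2\big)^\alpha e_k\big\|_{\ell^2}.
\]
Indeed, Bernoulli's inequality gives, for $\alpha=r^2\ge1$,
\[
\sum_{|\lambda_i-\lambda_n|\le1/r}|\phi_i(k)|^2\le2e^{2f_\alpha(k)}.
\]
Suppose that $f_\alpha(k)\le K-\frac14\log\alpha$ for all $k$ and $1\le\alpha\le dN^2$, and that the lower bound in Assumption 3 holds. Then the span of the top $n$ eigenvectors has an orthonormal basis with tails $C/r$, where $C$ depends only on $b,d,K$.

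\section{Proofs}

\subsection{Notation}
An $R$-cube is a set $R(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Besides $L^2(\mu)$, we use finite-dimensional spaces with an orthonormal basis whose vectors are labeled by points of $\R^d$. Functions of $x$ act diagonally on such a space. For an operator $T$ between any two of these spaces, put
\[
\|T\|_{(R)}=\sum_{|\beta|\le d+3}\frac{\|\ad^\beta T\|}{\beta!\,R^{|\beta|}},\qquad
\gamma_R(T)=\max_{|\beta|\le d+1}\frac{\|\ad^\beta T\|}{R^{|\beta|}},\qquad
[T]_R=\sup_Q\|1_QT\|_{\HS},
\]
where $Q$ runs over the $R$-cubes. The first two quantities measure locality and are nonincreasing in $R$. For a projection $T$, the number $[T]_R^2$ is the largest mass $\tr(1_QT)$ of a cube.

The norm $\|\cdot\|_{(R)}$ is invariant under adjoints, is submultiplicative by the Leibniz rule, and satisfies
\begin{equation}\label{eq:scale}
\|T\|_{(LR)}\le\|T\|+L^{-1}\|T\|_{(R)},\qquad L\ge1 .
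\end{equation}
Let $Q,Q'$ be $R$-cubes and $Z=1_QT1_{Q'}$. If $x_a-y_a\ge\delta>0$ on $Q\times Q'$, then $Z=\int_0^\infty e^{-tx_a}(\ad_aZ)e^{tx_a}\,dt$, so $\|Z\|\le\|\ad_aZ\|/\delta$. Iterating this gives
\begin{equation}\label{eq:decay}
\|1_QT1_{Q'}\|\le C_d\,\gamma_R(T)\,\big(1+\dist(Q,Q')/R\big)^{-d-1}.
\end{equation}
We will use the two inequalities
\begin{equation}\label{eq:module}
[T_1T_2]_R\le[T_1]_R\|T_2\|,\qquad [T_1T_2]_R\le C_d\,\gamma_R(T_1)\,[T_2]_R .
\end{equation}
The first is immediate, and the second follows by summing \eqref{eq:decay} over $Q'$.

Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For $R\ge1$ let $\chi_R=\chi(R(A-\lambda_n))$, and let $E_R$ be the projection onto the span of those $\phi_i$, $i\le n$, with $\lambda_i\le\lambda_n+1/R$. For integers $j\ge1$ and $L\ge2$,
\begin{equation}\label{eq:cut}
0\le\chi_R\le P,\qquad P-\chi_R^j=E_R(P-\chi_R^j),\qquad \chi_{LR}\chi_R=\chi_R .
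\end{equation}
Duhamel's formula and Assumption 2 give $\|\ad^\beta e^{itA}\|\le C(|t|+|t|^{|\beta|})$ for $1\le|\beta|\le d+3$. Since $\chi'$ is smooth and compactly supported, $\chi(y)=\int\rho(t)\,t^{-1}(e^{ity}-1)\,dt$ for a Schwartz function $\rho$. Hence
\begin{equation}\label{eq:chi}
\|\chi_R\|_{(R)}\le C(d,K).
\end{equation}

\subsection{Cutting along faces}
The first lemma approximates a nearly banded projection by nearly orthonormal functions of small support. Discarding the states near the faces would give $\ell^{-1}$ in place of $\ell^{-2}$.

\begin{lemma}\label{lem:faces}
Let $p$ be an orthogonal projection of finite rank on $L^2(Z,\mu)$, where $Z\subset X$ is a Borel set. Let $h>0$, $\ell\ge20$ and
\[
\eta=\iint_{|x-y|>h}|p(x,y)|^2\,d\mu\,d\mu+\ell^{-2}\rank p .
\]
There are two finite orthonormal systems in $L^2(Z,\mu)$, with each function supported in a cube of side $2\ell h$, such that the operator $G$ having all these functions as columns satisfies
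\[
\|GG^*-p\|_{\HS}^2+\|G^*G-1\|_{\HS}^2\le C_d\,\eta .
\]
There are at most $C_d(\rank p+\eta)$ functions, and they can be taken real if $p$ is real.
\end{lemma}

\begin{proof}
Rescale so that $h=1$. Write $T\approx T'$ if $\|T-T'\|_{\HS}^2\le C_d\eta$. This relation is preserved under multiplication by operators of norm at most $C_d$. Distances below are taken in the maximum norm.

\emph{Step 1: the checkerboard.} Take a grid of cubes of side $\ell$, colored black and white as a checkerboard. Let $Y$ be the set of points that are within distance $8$ of at most one hyperplane of the grid. Under a uniformly random translation of the grid, a given point lies outside $Y$ with probability at most $C_d\ell^{-2}$. Fix a translation with $\tr(1_{Y^c}p)\le C_d\eta$.

For a face $e$ and a cube $Q$ of the grid, put
\[
W_e=\{x\in Y:\dist(x,e)\le8\},\qquad Q^*=\{x\in Y:\dist(x,Q)\le8\}.
\]
By the definition of $Y$, the sets $W_e$ are disjoint, and so are the sets $Q^*$ of one color. Each $W_e$ lies in one black and one white $Q^*$. Let $W=\bigcup_eW_e$.

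Let $p_0=1_Y\big(\sum1_Ip1_{I'}\big)1_Y$, where the sum is over pairs of $1$-cubes whose closures meet. Then $p_0$ is self-adjoint and of finite rank, $\|p_0\|\le3^d$ and $p_0\approx p$. Its kernel is supported on pairs in $Y$ at distance at most $2$.

\emph{Step 2: a unitary supported near the faces.} Let $\sigma$ be the indicator of the black cubes, and put
\[
a=p\sigma p,\qquad U=e^{2\pi ia},\qquad g(t)=t(1-t).
\]
Since $g(a)=p\sigma p(1-\sigma)p$, we have
\[
g(a)\approx p_0\sigma p_0(1-\sigma)p_0,\qquad ag(a)\approx (p_0\sigma p_0)\,p_0\sigma p_0(1-\sigma)p_0 .
\]
The kernel of $\sigma p_0(1-\sigma)$ is supported on pairs within distance $2$ of a common face. Both right sides therefore have kernels supported in $\bigcup_eW_e\times W_e$. Let $\tau$ be any function that equals a constant $\pm1$ on each $W_e$ and equals $1$ off $W$. Then
\begin{equation}\label{eq:tau}
[g(a),\tau]\approx0,\qquad[ag(a),\tau]\approx0,\qquad g(a)1_{W^c}\approx0 .
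\end{equation}

We claim that for $0\le t\le t'\le1$,
\begin{equation}\label{eq:loop}
|e^{2\pi it}-e^{2\pi it'}|\le40\delta,\qquad\text{where }\delta=|g(t)-g(t')|+|tg(t)-t'g(t')| .
\end{equation}
Put $u=t'-t$. Then $ug(t)\le\delta$ and $u|1-t-t'|\le\delta$. Moreover,
\[
1-u=|1-t-t'|+2\min(t,1-t')\le|1-t-t'|+4g(t).
\]
Hence $g(u)\le5\delta$, and \eqref{eq:loop} follows from $|e^{2\pi iu}-1|\le8g(u)$.

In an eigenbasis of $a$, with eigenvalues $t_i\in[0,1]$, a commutator $[\varphi(a),\tau]$ has entries $(\varphi(t_i)-\varphi(t_j))\tau_{ij}$. So \eqref{eq:tau} and \eqref{eq:loop} give $\tau U\tau\approx U$. The last relation in \eqref{eq:tau} gives $(U-1)1_{W^c}\approx0$. Averaging over independent signs in $\tau$, we obtain
\[
U\approx U_0:=1_{W^c}+\sum_e1_{W_e}U1_{W_e}.
\]
The block of $U_0$ on $W_e$ preserves the finite-dimensional space $1_{W_e}\ran p$ and is the identity on its orthogonal complement. Replace each block by a unitary polar factor, and call the result $U_1$. Then
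\[
\|U_1-U_0\|_{\HS}=\||U_0|-1\|_{\HS}\le\|U_0^*U_0-1\|_{\HS}\le2\|U_0-U\|_{\HS},
\]
so $U_1\approx U$. Write $U_1=e^{2\pi iH}$, where $H$ is self-adjoint with spectrum in $(-1/2,1/2]$. The operator $H$ has finite rank and its kernel is supported in $\bigcup_eW_e\times W_e$.

If $p$ is real, the blocks of $U_0$ are complex symmetric. By the Autonne--Takagi factorization we can choose symmetric polar factors. Then $\overline{U_1}=U_1^{-1}$, so every eigenspace of $U_1$ is invariant under conjugation and $H$ is real.

\emph{Step 3: the two colors.} Put $b=a-H$. Let $v_i$ and $v'_j$ be orthonormal eigenbases of $a$ and $H$, with eigenvalues $t_i$ and $t'_j$. With $u=t_i-t'_j\in[-1/2,3/2]$, we have
\begin{align*}
|\langle v_i,(a^2-2aH+H^2-a+H)v'_j\rangle|&=|u^2-u|\,|\langle v_i,v'_j\rangle|\\
&\le|e^{2\pi iu}-1|\,|\langle v_i,v'_j\rangle|=|\langle v_i,(U-U_1)v'_j\rangle| .
\end{align*}
Thus $a^2-2aH+H^2-a+H\approx0$. Its Hermitian part is $b^2-b$, so $b^2\approx b$. Since $U=1$ on $\ker p$, we also have
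\[
\|H(1-p)\|_{\HS}\le\|(U_1-1)(1-p)\|_{\HS}\le\|U_1-U\|_{\HS}.
\]
It follows that $bp\approx b\approx pb$, and therefore $(p-b)^2\approx p-b$. Now
\[
b\approx b_1:=p_0\sigma p_0-H,\qquad p-b\approx b_0:=p_0(1-\sigma)p_0+H .
\]
The operator $b_1$ is a direct sum of blocks supported in the black sets $Q^*$, and $b_0$ is such a sum over the white ones. Both are self-adjoint and of finite rank, and $b_i^2\approx b_i$. The projections $q_i=1_{[1/2,\infty)}(b_i)$ have the same block structure. As $|1_{[1/2,\infty)}(u)-u|\le2|u^2-u|$ for real $u$, we get $q_i\approx b_i$.

Choose orthonormal bases of $\ran q_0$ and $\ran q_1$ block by block. Then $GG^*=q_0+q_1\approx p$. Squaring this relation gives $q_0q_1+q_1q_0\approx0$, and
\[
\|G^*G-1\|_{\HS}^2=2\|q_0q_1\|_{\HS}^2\le\|q_0q_1+q_1q_0\|_{\HS}^2 .
\]
Finally, $\rank q_0+\rank q_1\le\|q_0+q_1\|_{\HS}^2\le2\rank p+C_d\eta$.
\end{proof}

\subsection{One scale}
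In the next lemma, $\Pi$ is the projection onto the functions extracted so far. We extract more functions, exactly orthonormal and exactly in the range of $P$.

\begin{lemma}\label{lem:step}
There are a constant $C_0=C_0(d)$ and constants $J_0,C$ depending only on $d,K$ with the following property. Let $J\ge J_0$ be an integer, $L=J^3$, $R\ge1$ and $S=L^2R$. Let $\Pi$ be an orthogonal projection with $\chi_R\Pi=\Pi$ and $\|\Pi\|_{(R)}\le C_0$. Put
\[
N=[P-\Pi]_S^2,\qquad\eps=[E_R]_S^2+L^{-4/3}N .
\]
Then there are orthonormal $u_i\in\ran(P-\Pi)$ and points $z_i$ within distance $CLR$ of $X$ such that:
\begin{enumerate}
\item[(a)] $\||x-z_i|^{d+3}u_i\|\le C(LR)^{d+3}$, and each $S$-cube contains $z_i$ for at most $C(N+\eps)$ indices $i$;
\item[(b)] the projection $\Pi'=\Pi+\sum_iu_iu_i^*$ satisfies
\[
\chi_{LR}\Pi'=\Pi',\qquad\|\Pi'\|_{(LR)}\le C_0,\qquad[P-\Pi']_S^2\le C\eps .
\]
\end{enumerate}
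If $A$, $P$ and $\Pi$ are real, the $u_i$ can be taken real.
\end{lemma}

\begin{proof}
The value of $C_0$ is fixed in Step 4. Constants $C$ may depend on $d,K,C_0$, and constants $C_d$ only on $d$. None of them depends on $J$.

Put $P'=P-\Pi$ and $F=\chi_R-\Pi$. Then $0\le F\le P'$ and $F^j=\chi_R^j-\Pi$. By \eqref{eq:module}, \eqref{eq:cut} and \eqref{eq:chi},
\begin{equation}\label{eq:F}
[F]_S^2\le N,\qquad[P'-F^j]_S^2\le\eps,\qquad\|F\|_{(R)}\le C .
\end{equation}
By \eqref{eq:scale}, we have $\|F\|_{(LR)}\le2$ once $J_0$ is large.

\emph{Step 1: the remainder is nearly banded.} Each term in the Leibniz expansion of $\ad_a^2(F^3)$ contains an undifferentiated factor $F$. Also $\gamma_S(\ad_a^jF)\le CR^j$ for $j\le2$. Hence \eqref{eq:module} gives $[\ad_a^2(F^3)]_S^2\le CR^4N$.

Let $\kappa$ be the symmetric measure $|P'(x,y)|^2\,d\mu\,d\mu$, and let $h=JR$. The kernel of $\ad_a^2(F^3)$ is $(x_a-y_a)^2F^3(x,y)$. Using \eqref{eq:F}, we get for every $S$-cube $Q$
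\begin{equation}\label{eq:band}
\kappa\{x\in Q,\ |x-y|>h\}\le2\eps+CJ^{-4}N\le C\eps,\qquad\kappa\{x\in Q\}\le N .
\end{equation}

\emph{Step 2: large cells.} Enlarge each $S$-cube $Q$ that meets $X$ to a concentric cube $Q^+$, with side chosen uniformly in $[S,3S]$. The probability that $x\in Q^+$ and $y\notin Q^+$ is at most $|x-y|/S$. By \eqref{eq:band}, we can therefore choose the side, separately for each $Q$, so that
\[
\kappa\big(Q^+\times(Q^+)^c\big)\le C(\eps+Nh/S)\le C\eps .
\]
Call two points of $X$ equivalent if they belong to the same cubes $Q^+$, and call the classes cells. Each $Q^+$ meets at most $C_d$ of the others. So every $S$-cube meets at most $C_d$ cells, and every cell $Z$ has diameter at most $C_dS$ and satisfies $\kappa(Z\times Z^c)\le C\eps$.

Let $T_Z=1_ZP'1_Z$ and $p_Z=1_{[1/2,1]}(T_Z)$. Then $\rank p_Z\le2\tr T_Z\le CN$, and
\[
\|p_Z-T_Z\|_{\HS}^2\le\tr(T_Z-T_Z^2)=\kappa(Z\times Z^c)\le C\eps .
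\]
Apply Lemma~\ref{lem:faces} to each $p_Z$ with $\ell=J^2$. Then $\ell h=LR$, and $\eta\le C\eps$ by \eqref{eq:band}.

Let $G_0$ have all the resulting functions as columns. Label each column by a point $z\in LR\,\mathbb Z^d$ within distance $C_dLR$ of its support. The domain of $G_0$ is then an orthogonal sum $\bigoplus_z\mathcal K_z$ according to the labels. An $S$-cube contains the labels of at most $C(N+\eps)$ columns.

The cells are disjoint, so the columns still form two orthonormal systems and $\|G_0\|\le\sqrt2$. For $v\in\mathcal K_z$ we have $(\ad^\beta G_0)v=(x-z)^\beta G_0v$. These functions are supported in the balls $B(z,C_dLR)$, which have bounded overlap. Thus $\|G_0\|_{(LR)}\le C_d$. Summing the estimates above over the boundedly many cells near an $S$-cube gives
\begin{equation}\label{eq:G0}
[P'-G_0G_0^*]_S^2+[G_0^*G_0-1]_S^2\le C\eps .
\end{equation}

\emph{Step 3: a well-conditioned subsystem.} Consider
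\[
\Theta=G_0^*F^2G_0-1=G_0^*(F^2-G_0G_0^*)G_0+(G_0^*G_0-1)(G_0^*G_0+1).
\]
We have $\|\Theta\|_{(LR)}\le C_d$. By \eqref{eq:module}, \eqref{eq:F} and \eqref{eq:G0}, we also have $[\Theta]_S^2\le C\eps$.

Let $1_z$ be the projection onto $\mathcal K_z$, and let $\theta>0$. Remove from $\mathcal K_z$ the eigenspaces of $1_z\Theta^21_z$ with eigenvalue greater than $\theta^2$. Their total dimension is at most $\theta^{-2}\|1_z\Theta\|_{\HS}^2$. Let $G$ be the restriction of $G_0$ to the sum of the remaining spaces, and let $\Gamma=G^*F^2G$. Every block of $\Gamma-1$ has norm at most $\theta$, and it also obeys the bound \eqref{eq:decay} for $\Theta$. By the Schur test,
\[
\|\Gamma-1\|\le\sum_{y\in\mathbb Z^d}\min\big(\theta,\,C_d(1+|y|)^{-d-1}\big)\le\tfrac12
\]
for a suitable $\theta=\theta(d)$. We have removed at most $C\eps$ dimensions per $S$-cube. For an $S$-cube $Q$, the operator $1_Q(G_0G_0^*-GG^*)$ thus has rank at most $C\eps$ and norm at most $2$. Therefore
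\begin{equation}\label{eq:G}
[P'-GG^*]_S^2\le C\eps .
\end{equation}

\emph{Step 4: orthogonalization.} The operator $\Psi=FG\Gamma^{-1/2}$ is an isometry with range in $\ran F\subset\ran P'$. For $|\beta|\le d+3$ and $j\ge1$, the Leibniz rule gives
\[
\|\ad^\beta((1-\Gamma)^j)\|\le C_d\,j^{|\beta|}2^{-j}(LR)^{|\beta|}.
\]
The binomial series then bounds $\|\Gamma^{-1/2}\|_{(LR)}$. Hence $\|\Psi\|_{(LR)}\le C_1$, where $C_1$ depends only on $d$. We set $C_0=C_1^2+2$.

Choose an orthonormal basis in what remains of each $\mathcal K_z$. Let the $u_i$ be the images of these vectors under $\Psi$, and the $z_i$ their labels. The columns of $\ad^\beta\Psi$ are the functions $(x-z_i)^\beta u_i$, so (a) holds.

We have $\Pi'=\Pi+\Psi\Psi^*$, and $\chi_{LR}\Pi'=\Pi'$ by \eqref{eq:cut}. If $L\ge C_0$, then \eqref{eq:scale} gives $\|\Pi'\|_{(LR)}\le2+C_1^2=C_0$. Finally, the projection $P''=P-\Pi'$ annihilates $\ran(FG)$. Since $FP'F=F^2$,
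\[
P''=(P'-FGG^*F)P''=\big((P'-F^2)+F(P'-GG^*)F\big)P'' .
\]
Now \eqref{eq:module}, \eqref{eq:F} and \eqref{eq:G} give $[P'']_S^2\le C\eps$. All steps preserve reality.
\end{proof}

\subsection{All scales}
From now on, constants may depend on $d,m,K,s$.

\begin{prop}
There is a constant $L$ with $L^s\ge2$ such that $\ran P$ has an orthonormal basis $(u_i)$, with centers $y_i\in X$ and integer levels $k_i\ge1$, $L^{k_i}\le LD$, having the following properties for all $x\in X$ and $k\ge1$:
\begin{enumerate}
\item[(i)] $\||\cdot-y_i|^{d+3}u_i\|\le CL^{k_i(d+3)}$;
\item[(ii)] at most $CL^{k(m-s)}$ functions of level $k$ have their center in $B(x,L^k)$;
\item[(iii)] $\sum_{i:\,k_i>k}\int_{B(x,L^k)}|u_i|^2\,d\mu\le CL^{k(m-s)}$.
\end{enumerate}
The basis can be taken real if $A$ and $P$ are real.
\end{prop}

\begin{proof}
Let $k_*$ be the least integer with $L^{k_*}>D$. Start with $\Pi_0=0$. For $0\le k<k_*$, apply Lemma~\ref{lem:step} with $R=L^k$ and $\Pi=\Pi_k$. Call the new projection $\Pi_{k+1}$, and give the new functions level $k+1$. Put $S_k=L^{k+2}$ and $N_k=[P-\Pi_k]_{S_k}^2$.

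By Assumption 1, an $S_{k+1}$-cube contains at most $CL^m$ of the $S_k$-cubes that meet $X$. (If $S_k>D$, at most $2^d$ of them meet $X$.) Assumptions 3 and 4 give $N_0\le C_L$ and $[E_{L^k}]_{S_k}^2\le C_LL^{k(m-s)}$, where $C_L$ may depend on $L$. Lemma~\ref{lem:step} therefore yields
\[
\frac{N_{k+1}}{L^{(k+1)(m-s)}}\le CL^{s-4/3}\,\frac{N_k}{L^{k(m-s)}}+C_L ,
\]
with $C$ independent of $L$. Since $s\le1$, we can fix $L=J^3$ so large that $CL^{s-4/3}\le1/2$ and $L^s\ge2$. Then $N_k\le CL^{k(m-s)}$ for all $k\le k_*$.

In particular, $P-\Pi_{k_*}$ has rank at most $CL^{k_*(m-s)}$. Add any orthonormal basis of its range to level $k_*$, with arbitrary centers in $X$. For the other functions, let $y_i$ be a point of $X$ nearest to $z_i$. Properties (i) and (ii) follow from Lemma~\ref{lem:step}(a) and $L^{k_*}>D$. Property (iii) follows from the bound on $N_k$.
\end{proof}

\subsection{Mixing the scales}
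\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The theorem is trivial if $D$ is bounded by a constant, so we may assume that $D$ is large. We start from the basis of the Proposition.

\emph{Step 1: narrow functions occur everywhere.} Integrate the lower bound in Assumption 3 over the centers in $X\cap B(x,r/2)$. With Assumption 1, this gives $\tr(1_{B(x,r)}P)\ge cr^m$ for $2K\le r\le D$. By (iii), there is a constant $k_0$ such that
\[
\sum_{i:\,k_i\le k_0}\int_{B(x,L^{k_0})}|u_i|^2\,d\mu\ge\frac c2\,L^{k_0m}\qquad\text{for all }x\in X .
\]
By (i) and (ii), the terms with $|y_i-x|>r_0\ge2L^{k_0}$ contribute at most $Cr_0^{-d-6}$. So for a large constant $r_0$, every $B(x,r_0)$ with $x\in X$ contains the center of a function of level at most $k_0$. Comparing volumes, we find that for $2r_0\le r\le LD$,
\begin{equation}\label{eq:many}
\#\{i:k_i\le k_0,\ y_i\in B(x,r)\}\ge c_1r^m .
\end{equation}

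By (ii), there is $C_2\ge1$ such that each $B(x,3L^k)$ contains the centers of at most $C_2L^{k(m-s)}$ functions of level $k$. Let $\nu_k$ be the largest integer with
\[
2^{\nu_k+1}\le\frac{c_1}{2C_2}L^{ks}.
\]
The $\nu_k$ are strictly increasing because $L^s\ge2$. Fix a constant $k_1\ge k_0$ such that $\nu_k\ge0$ and $L^k\ge2r_0$ for $k>k_1$. Call a function \emph{narrow} if its level is at most $k_1$, and \emph{wide} otherwise.

Join two narrow functions by an edge if their centers are within distance $2r_0+K$. This graph is connected by Assumption 1. The vertices of a finite connected graph can be listed so that consecutive ones are at graph distance at most $3$ \cite{Ka}. We thus obtain a list of the narrow functions in which consecutive centers are at distance at most $C$.

\emph{Step 2: places for the wide functions.} Fix a level $k>k_1$ that occurs. Divide the list into consecutive \emph{$k$-blocks} of length $2^{\nu_k+1}$, leaving at most one incomplete block at the end. We claim that the functions of level $k$ can be assigned to distinct complete $k$-blocks, so that all centers in a block are within $CL^k$ of the center of the function assigned to it.

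Take a maximal $3L^k$-separated subset of $X$. Attach each function of level $k$ to a point $x$ of this set within $3L^k$ of its center. Allow the function to use any complete block that has a center in $B(x,L^k)$. These balls are disjoint. A family of functions attached to exactly $j\ge1$ points has at most $jC_2L^{k(m-s)}$ members. By \eqref{eq:many}, the number of blocks allowed to its members is at least
\[
jc_1L^{km}2^{-\nu_k-1}-1\ge2jC_2L^{k(m-s)}-1\ge jC_2L^{k(m-s)} .
\]
Hall's marriage theorem gives an injective assignment. The centers in a block form a set of diameter at most $C2^{\nu_k}\le CL^k$, which proves the claim.

\emph{Step 3: one list for all functions.} Let $\nu(t)$ be the exponent of the largest power of $2$ dividing $t$. We fill positions $t=1,2,\dots$ in order. At time $t$, let $v$ be the first narrow function not yet placed, and let $x_t$ be its center. Suppose that $\nu(t)=\nu_k$ for some $k>k_1$, and that the $k$-block containing $v$ has an assigned function not yet placed. Then we put that function in position $t$. Otherwise we put $v$ there. We stop when all narrow functions have been placed.

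While $v$ passes through a complete $k$-block, $t$ runs through at least $2^{\nu_k+1}$ consecutive integers. One of them has $\nu(t)=\nu_k$. Hence every wide function is placed, and we obtain a new numbering $u_1,\dots,u_n$ of the whole basis.

We have $|x_{t+1}-x_t|\le C$. If $u_t$ is narrow, then $x_t$ is its center. If $u_t$ is wide of level $k$, then its center is within $CL^k$ of $x_t$, and $L^k\le C2^{\nu(t)/s}$. In both cases, (i) and $s\le1$ give
\begin{equation}\label{eq:moment}
\||x-x_j|\,u_t\|\le C2^{\nu(t)/s}\qquad\text{whenever }|j-t|\le2^{\nu(t)} .
\end{equation}

\emph{Step 4: the Haar matrix.} For $1\le t\le n$ and $\nu=\nu(t)$, define $h_t\in\R^n$ by
\[
h_t=\begin{cases}
2^{-(\nu+1)/2}\big(1_{(t-2^\nu,\,t]}-1_{(t,\,t+2^\nu]}\big)&\text{if }t+2^\nu\le n,\\[2pt]
2^{-\nu/2}\,1_{(t-2^\nu,\,t]}&\text{otherwise.}
\end{cases}
\]
The intervals in the second case are the maximal dyadic intervals contained in $(0,n]$. The vectors in the first case are the Haar functions inside them. So the $h_t$ form an orthonormal basis of $\R^n$, and the functions
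\[
w_j=\sum_{t=1}^nh_t(j)\,u_t,\qquad1\le j\le n,
\]
form an orthonormal basis of $\ran P$. It is real if the $u_t$ are real.

For given $j$ and $\nu$, at most one $t$ with $\nu(t)=\nu$ has $h_t(j)\ne0$. This $t$ satisfies $|j-t|\le2^\nu$ and $|h_t(j)|\le2^{-\nu/2}$. By \eqref{eq:moment} and Chebyshev's inequality,
\[
\Big(\int_{|x-x_j|>r}|w_j|^2\,d\mu\Big)^{1/2}\le\sum_{\nu\ge0}2^{-\nu/2}\min\Big(1,\frac{C2^{\nu/s}}r\Big)\le Cr^{-s/2}.
\]
The last step splits the sum at $2^\nu=r^s$ into two geometric series.
\end{proof}

\appendix

\section{Optimality of the Rate}\label{app}

We prove the last assertion of Theorem~\ref{thm:man}. We work on $X=\Lambda M\subset\R^d$, as in Section~3.1. Let $(w_j)$ be any orthonormal basis of $\ran P$, with any centers $x_j$. For $u(x)=e^{i\xi\cdot x}$,
\[
\frac12\iint|u(x)-u(y)|^2|P(x,y)|^2=\|(1-P)uP\|_{\HS}^2\le\sum_j\|(u-u(x_j))w_j\|^2 .
\]
Average over a centered Gaussian vector $\xi$ with covariance $r^{-2}\,\mathrm{Id}$. With $\psi_r(y)=1-e^{-|y|^2/(2r^2)}$, we get
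\begin{equation}\label{eq:lower}
\frac1n\iint\psi_r(x-y)|P(x,y)|^2\le\frac2n\sum_j\int\psi_r(x-x_j)|w_j|^2 .
\end{equation}

Fix a compact set $M_0$ of positive volume in the interior of $M$, and let $\mathbb B$ be the unit ball of $\R^m$. The local Weyl law \cite{Ho} states that, as $n\to\infty$,
\[
P(x,\exp_xy)\to\mathcal D(y)=(2\pi)^{-m}\int_{\mathbb B}e^{i\zeta\cdot y}\,d\zeta ,
\]
uniformly for $x\in\Lambda M_0$ and bounded $y\in T_xX$. By \eqref{eq:cluster}, a cutoff inside a multiple eigenvalue changes the kernel only by $O(1/\Lambda)$. We have $\mu(\Lambda M_0)\asymp n$, and $|x-\exp_xy|\to|y|$. For fixed $r\ge1$, the lower limit of the left side of \eqref{eq:lower} is therefore at least
\[
c\int_{\R^m}\psi_r(y)|\mathcal D(y)|^2\,dy=c\,(2\pi)^{-m}\,\mathbb E\,|\mathbb B\setminus(\mathbb B+\zeta)|\ge\frac{c'}r .
\]
Here $\zeta$ is a centered Gaussian vector in $\R^m$ with covariance $r^{-2}\,\mathrm{Id}$, and the equality is Plancherel's theorem.

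Suppose now that the average mass of the $w_j$ beyond distance $t$ were bounded by a function $\varphi(t)=o(1/t)$ independent of $n$. We may assume that $\varphi$ is nonincreasing and at most $1$. The right side of \eqref{eq:lower} would then be at most
\[
2\int_0^\infty\frac t{r^2}\,e^{-t^2/(2r^2)}\varphi(t)\,dt=o(1/r),
\]
uniformly in $n$. This is a contradiction for large $r$. \qed

\end{document}
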